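\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\intS}{\mathring{\Sigma}_\Z[X]}
\newcommand{\intsos}{\texttt{intsos}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\trace}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Bit Size of Exact Sums of Squares Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of writing an integer polynomial in the interior of the
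cone of sums of squares (SOS) as a weighted sum of rational squares. For $n$
variables, degree $d$ and coefficients of bit size $\tau$, Magron and Safey
El Din announced in 2018 that their algorithm \intsos{} outputs coefficients
of bit size $\tau d^{\bigo(n)}$ in time $\tau^2 d^{\bigo(n)}$. They later
replaced $d^{\bigo(n)}$ by $d^{d^{\bigo(n)}}$, using a theorem of Porkolab
and Khachiyan.

We first give a short proof of the corrected theorem. Its key estimate
follows from Lagrange multipliers and the characteristic polynomial of one
integer matrix, with no quantifier elimination. We then show that the
theorem as first stated is false, for every algorithm: some interior
polynomials have only rational SOS decompositions of bit size
$\tau 2^{2^{\Omega(n)}}$, with $d = \bigo(n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X = (X_1,\dots,X_n)$ and let $f \in \Z[X]$ have degree $d$ and
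coefficients of bit size at most $\tau$. An identity $f = \sum_i c_i s_i^2$,
with rational $c_i \geq 0$ and $s_i \in \Q[X]$, is a certificate of
non-negativity which can be checked in exact arithmetic. We are interested
in the size of such certificates and in the time needed to find them.

A polynomial which is SOS over $\R$ may have no rational certificate, as
shown by Scheiderer~\cite{Sch16}. In the interior of the SOS cone a
certificate always exists, and it can be recovered from an approximate
solution of a semidefinite program (SDP). Peyrl and Parrilo~\cite{PP08} do
so by rounding and projection. Algorithm \intsos{} of Magron and Safey El
Din~\cite{MS18}, which extends a univariate method from~\cite{CHJL11}, sets
aside a small sum of squares and uses it to absorb the numerical errors.
General algorithms for rational points in convex semi-algebraic sets also
apply~\cite{SZ10}.

The main theorem of~\cite{MS18} (Proposition~3.4 and Theorem~3.5 there)
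bounds the bit size of the output of \intsos{} by $\tau d^{\bigo(n)}$ and its
running time by $\tau^2 d^{\bigo(n)}$. The proof has a gap. It estimates how
much one can subtract from $f$ while keeping it \emph{non-negative}, whereas
the algorithm needs it to stay \emph{SOS}. The authors corrected the bounds
to $\tau d^{d^{\bigo(n)}}$ and $\tau^2 d^{d^{\bigo(n)}}$ in~\cite{MS21}.
That proof, the simplest one we know of, takes its key estimate from
Porkolab and Khachiyan~\cite{PK97}, whose work rests in turn on complexity
bounds for the first-order theory of the reals. More recent results of Davis
and Papp~\cite{DP23} and of G\"artner, Magron and Vallentin~\cite{GMV26} give
bounds in terms of the distance from $f$ to the boundary of the cone, or of
the smallest eigenvalue of a Gram matrix. Exponential lower bounds on the
bit size are known for SOS proofs from systems of
\emph{constraints}~\cite{OD17,RW17}.

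Two questions remain. Does the corrected theorem have an elementary proof?
Could a better argument restore the original bounds?

\medskip
\textit{Main contributions.} Section~\ref{sec:intsos} answers the first
question. We prove that \intsos{} outputs coefficients of bit size
$\tau 2^{\bigo(r^2)}$ in time $\tau^2 2^{\bigo(r^2)} + d^{\bigo(n)}$, where
$r \leq d^n$ is the number of lattice points in half the Newton polytope of
$f$. This gives the bounds of~\cite{MS21} stated above. The new point is
that interiority of $f$ amounts to positive definiteness of one explicit
quartic form. The minimum of this form, suitably normalized, is an
eigenvalue of an integer matrix, so it cannot be too small. A gradient then
provides the required Gram matrix. This argument (Lemma~\ref{lem:quartic}
and Proposition~\ref{prop:gram}) replaces~\cite{PK97} altogether. Apart from
textbook linear algebra and linear programming, we only quote the cost of
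the ellipsoid method, which \intsos{} calls as a subroutine.

Section~\ref{sec:lower} answers the second question in the negative, so we
do not prove the statement of~\cite{MS18} as printed: \emph{it is false}. We
construct interior polynomials whose rational certificates all have bit size
$\tau 2^{2^{\Omega(n)}}$, with $d = \bigo(n)$. The original bound already
fails in degree $12$. We are not aware of earlier lower bounds of this kind
in the unconstrained case. Section~\ref{sec:lower} is not needed for the
proof of the corrected theorem.

\section{Preliminaries}
\label{sec:prelim}

The bit size of a rational number is the larger of the binary lengths of its
numerator and denominator. We write $s_\gamma$ or $s_\mu$ for the
coefficient of the monomial $\mu = X^\gamma$ in a polynomial $s$. For a
polynomial or a matrix, $\|\cdot\|_1$ is the sum of the absolute values of
the coefficients. Symmetric matrices carry the inner product
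$\langle A,B\rangle = \trace(AB)$, with norm $\|\cdot\|_F$.

Let $Q \subset \N^n$ be a set of $r$ exponents and
$v = (X^\alpha)_{\alpha \in Q}$. A \emph{Gram matrix} of $f$ is a real
symmetric matrix $G$ with $f = v^T G v$. For $f$ of degree $d = 2k \geq 2$,
we take for $Q$, unless stated otherwise, the lattice points in half the
Newton polytope of $f$. Then $r \leq (k+1)^n \leq d^n$. Following
\cite[Theorem~2.3]{MS18}, $\intS$ is the set of integer polynomials having a
positive definite Gram matrix. When $Q$ is the whole set
$\N^n_k := \{\alpha : |\alpha| \leq k\}$, such a polynomial is interior to
the SOS cone in the space of all polynomials of degree at most $d$, because
the linear map $G \mapsto v^TGv$ is onto.

A linear form $\Lambda$ on the span of the entries of $vv^T$ is
\emph{positive} if its \emph{moment matrix} $M := \Lambda(vv^T)$ satisfies
$M \succeq 0$. For every Gram matrix $G$ of $f$, one has
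$\Lambda(f) = \langle G,M\rangle$. Hence each $f \in \intS$ satisfies:
\begin{equation}
\label{eq:dual}
\text{if $\Lambda$ is positive and $\Lambda(f) = 0$, then $\Lambda = 0$.}
\end{equation}

We count running time as in the proof of~\cite[Theorem~3.5]{MS18}, where an
arithmetic operation on $b$-bit numbers is charged $\bigo(b)$. On a Turing
machine, fast multiplication adds a logarithmic factor, both there and here.
We use the ellipsoid method in the following form.

\begin{theorem}[{\cite[Theorem~3.2.1 and its proof]{GLS}}]
\label{th:ellipsoid}
Consider a closed convex subset of $\R^\nu$, given by a separation oracle,
which lies in the ball of radius $2^b$ about the origin and contains some
ball of radius $2^{-b}$. The ellipsoid method finds a rational point of this
set with $\nu^{\bigo(1)} b$ oracle calls and arithmetic operations, on
numbers of $\nu^{\bigo(1)} b$ bits.
\end{theorem}

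The next result of Schur is used only in Section~\ref{sec:lower}.

\begin{theorem}[see \cite{Col87}]
\label{th:schur}
The polynomial $P_d := \sum_{j=0}^d \frac{d!}{j!} T^j$ is irreducible over
$\Q$, and its Galois group contains the alternating group on its $d$ roots.
\end{theorem}

\section{Exact SOS representations}
\label{sec:intsos}

We first show that each $f \in \intS$ has a Gram matrix whose eigenvalues
are neither too small nor too large. The lemma below applies Macaulay's
matrix, as used by Canny~\cite{Can90}, to the tensor eigenvalue equations of
Qi~\cite{Qi05}. Jeronimo and Perrucci~\cite{JP10} also bound a minimum
through a characteristic polynomial. Normalizing by $\sum_i y_i^4$ spares us
the deformation that they need.

\begin{lemma}
\label{lem:quartic}
Let $p \in \Z[Y_1,\dots,Y_\nu]$ be a positive definite quartic form and
$K \geq 4\|p\|_1$. Then $p(y) \geq K^{-8^\nu} \sum_i y_i^4$ for all
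$y \in \R^\nu$.
\end{lemma}
\begin{proof}
Let $\lambda > 0$ be the minimum of $p$ on $\{\sum_i y_i^4 = 1\}$, attained
at $y$. Lagrange's condition and Euler's identity give
$\partial_i p(y) = 4\lambda y_i^3$ for all $i$. There are
$\binom{3\nu}{\nu-1} \leq 8^\nu$ monomials $Y^\alpha$ of degree $2\nu+1$.
Each of them is divisible by some $Y_i^3$, and then
\[
4\lambda\, y^\alpha
 = \Bigl(\frac{Y^\alpha}{Y_i^3}\,\partial_i p\Bigr)(y) \,.
\]
On the right is an integer form of degree $2\nu+1$, with $\|\cdot\|_1$ at
most $K$. So the nonzero vector $(y^\alpha)_{|\alpha| = 2\nu+1}$ is an
eigenvector, for the eigenvalue $4\lambda$, of an integer matrix whose
absolute row sums are at most $K$. All eigenvalues of this matrix have
modulus at most $K$. The product of the nonzero ones is, up to sign, a
coefficient of the characteristic polynomial, hence a nonzero integer. Thus
$4\lambda K^{8^\nu-1} \geq 1$, and we conclude since $K \geq 4$.
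\end{proof}

We combine this with the classical least-squares proof of theorems of the
alternative.

\begin{proposition}
\label{prop:gram}
Let $Q$ be any set of $r$ exponents. Let $f \in \Z[X]$, with coefficients of
bit size at most $\tau$, have a positive semidefinite Gram matrix and
satisfy~\eqref{eq:dual}. Then $f$ has a Gram matrix $G$ with
\[
2^{-N} I \preceq G \preceq 2^N I \,, \qquad
N := (2\tau+6r)(8^{r^2}+3) \,.
\]
\end{proposition}
\begin{proof}
Let $E_{\alpha\beta} := e_\alpha e_\beta^T + e_\beta e_\alpha^T$, where
$(e_\alpha)$ is the standard basis of $\R^Q$, so that
$v^T E_{\alpha\beta} v = 2X^{\alpha+\beta}$. Write each exponent $\gamma$ of
$f$ in one way as $\alpha+\beta$ and set
$A_0 := \sum_\gamma f_\gamma E_{\alpha\beta}$. Let $A_1,A_2,\dots$ be the at
most $r^3$ differences $E_{\alpha\beta} - E_{\alpha'\beta'}$ with
$\alpha+\beta = \alpha'+\beta'$. Then $v^TA_0v = 2f$ and $v^TA_jv = 0$ for
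$j \geq 1$. Put
\[
q(M) := \sum_{j \geq 0} \langle A_j,M\rangle^2 \,, \qquad
h := \sum_{j \geq 0} \|A_j\|_1^2 \leq 8r^4 4^\tau \,, \qquad
K := 2^{2\tau+6r} \geq 4r^2h \,.
\]
Let $\mu$ be the minimum of $q$ on $\{M \succeq 0 : \trace M = 1\}$,
attained at $M^\star$.

\emph{The minimum is not too small.} If $M \succeq 0$ and $q(M) = 0$, then
$M_{\alpha\beta}$ depends only on $\alpha+\beta$. So $M$ is the moment
matrix of a positive $\Lambda$ with
$2\Lambda(f) = \langle A_0,M\rangle = 0$, and $M = 0$ by~\eqref{eq:dual}.
Hence $p(Y) := q(YY^T)$ is a positive definite quartic form in the entries
of an $r \times r$ matrix $Y$, with $\|p\|_1 \leq r^2h$. Write
$M^\star = YY^T$. Then $\sum Y_{ij}^2 = 1$, so $\sum Y_{ij}^4 \geq r^{-2}$,
and Lemma~\ref{lem:quartic} gives $\mu \geq K^{-8^{r^2}-1}$.

\emph{The gradient is a multiple of a Gram matrix.} Let
$A := \sum_j \langle A_j,M^\star\rangle A_j$, which is half the gradient of
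$q$ at $M^\star$. For a unit vector $w$, moving from $M^\star$ towards
$ww^T$ cannot decrease $q$, so
$w^TAw \geq \langle A,M^\star\rangle = \mu$. The entries of $M^\star$ lie in
$[-1,1]$, so $\|A\|_1 \leq h$. Therefore
\[
\mu I \preceq A \preceq hI \,, \qquad v^TAv = cf
\quad\text{with } c := 2\langle A_0,M^\star\rangle \,.
\]
Evaluating at $\mathbf{1} = (1,\dots,1)$ gives
$r\mu \leq c f(\mathbf{1}) \leq rh$. The non-negative integer
$f(\mathbf{1})$ is thus nonzero, and it is at most $r^22^\tau \leq K$. Hence
$\mu/K \leq c \leq K$. The Gram matrix $G := A/c$ has its eigenvalues in
$[\mu/K, K^2/\mu] \subseteq [2^{-N},2^N]$.
\end{proof}

\subsection{Algorithm \intsos}

We recall the algorithm of~\cite{MS18}. Its input is $f$, a rational
$\varepsilon > 0$ and positive integers $\delta$, $R$, $\delta_c$.
\begin{enumerate}
\item Compute $Q$. Halve $\varepsilon$ until
$f_\varepsilon := f - \varepsilon\, v^Tv$ has a positive definite Gram
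matrix.
\item (\texttt{sdp}) With the ellipsoid method, look for a rational
symmetric matrix $\tilde G$ such that
\begin{equation}
\label{eq:sdp}
\tilde G \succeq 2^{-\delta} I \,, \qquad \|\tilde G\|_F \leq R \,, \qquad
|(f_\varepsilon - v^T\tilde Gv)_\gamma| \leq 2^{-\delta}
\ \text{ for all } \gamma \,.
\end{equation}
\item (\texttt{cholesky}) Compute a Cholesky factor $L$ of $\tilde G$ at
precision $\delta_c$. Set $(s_1,\dots,s_r)^T := L^Tv$ and
$u := f_\varepsilon - \sum_i s_i^2$.
\item (\texttt{absorb}) In the identity
$f = \sum_i s_i^2 + \varepsilon\, v^Tv + u$, replace each term
$u_\gamma X^\gamma$ with $\gamma \notin \{2\alpha : \alpha \in Q\}$ by
\[
\tfrac12|u_\gamma| \bigl(X^\alpha + \sgn(u_\gamma) X^\beta\bigr)^2
 - \tfrac12|u_\gamma| \bigl(X^{2\alpha} + X^{2\beta}\bigr) \,,
\]
where $\gamma = \alpha+\beta$ and $\alpha,\beta \in Q$. Keep the $s_i^2$ and
the squared binomials, and collect the rest as
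$\sum_{\alpha \in Q} \varepsilon_\alpha X^{2\alpha}$.
\item If all $\varepsilon_\alpha \geq 0$, return this weighted SOS
decomposition. If not, or if Step~2 failed, double $\delta$, $R$, $\delta_c$
and go back to Step~2.
\end{enumerate}
In Step~3, where \cite{MS18} uses floating-point arithmetic, we simply round
the exact factor to $\delta_c$ binary places. The entries of the exact
factor are at most $\sqrt R$ in absolute value, so those of
$LL^T - \tilde G$ are at most $3rR\,2^{-\delta_c}$. With~\eqref{eq:sdp},
this yields
\begin{equation}
\label{eq:rem}
\|u\|_1 \leq r^2 2^{-\delta} + 3r^3R\, 2^{-\delta_c} \,.
\end{equation}

\subsection{Correctness and bit size of the output}

Let $f \in \intS$, and let $G$ and $N = \tau 2^{\bigo(r^2)}$ be given by
Proposition~\ref{prop:gram}.

\begin{proposition}
\label{prop:size}
On input $f$, Algorithm \intsos{} terminates and returns a weighted rational
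SOS decomposition of $f$. With
\begin{equation}
\label{eq:param}
\varepsilon = 2^{-N-1} \,, \qquad \delta = 3N \,, \qquad R = 2^{2N} \,,
\qquad \delta_c = 6N \,,
\end{equation}
no step is repeated and the output coefficients have bit size $\bigo(N)$.
\end{proposition}
\begin{proof}
Suppose that $f_\varepsilon$ has a Gram matrix $H \succeq 2^{1-\delta}I$
with $\|H\|_F \leq R-1$. Each coefficient of $v^T\tilde Gv$ is a sum of at
most $r$ entries of $\tilde G$. So the ball of radius $2^{-\delta}/r$ about
$H$ satisfies~\eqref{eq:sdp}, and Step~2 succeeds. In Step~4, a term
$u_\gamma X^\gamma$ changes each $\varepsilon_\alpha$ by at most
$|u_\gamma|$. So the test of Step~5 succeeds when
$\|u\|_1 \leq \varepsilon$.

Step~1 ends because $G - \varepsilon I \succ 0$ for small $\varepsilon$.
By~\eqref{eq:rem}, both conditions above hold after finitely many doublings.
For the values~\eqref{eq:param} they hold at once, with
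$H = G - \varepsilon I$, since $2^N \geq 4r$. In that case every output
coefficient is a multiple of $2^{-12N-1}$, of absolute value at most
$2^N+1$.
\end{proof}

\subsection{Bit complexity analysis}

\begin{theorem}
\label{th:main}
Let $f \in \intS$ have degree $d$ and coefficients of bit size at most
$\tau$. The parameters~\eqref{eq:param}, and the coefficients that \intsos{}
outputs with them, have bit size
$\tau 2^{\bigo(r^2)} \leq \tau d^{d^{\bigo(n)}}$. The running time is
$\tau^2 2^{\bigo(r^2)} + d^{\bigo(n)} \leq \tau^2 d^{d^{\bigo(n)}}$.
\end{theorem}
\begin{proof}
Only the time remains to be bounded. Computing $Q$ by linear programming and
tabulating the sums $\alpha+\beta$ costs $d^{\bigo(n)}$. The test in Step~1
is known to succeed and need not be run. For Step~2, apply
Theorem~\ref{th:ellipsoid} with $\nu \leq r^2$ and $b = \bigo(N)$. To
separate from the first constraint in~\eqref{eq:sdp}, symmetric Gaussian
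elimination either confirms it or finds $w$ with
$w^T(\tilde G - 2^{-\delta}I)w < 0$. The other constraints are immediate.
This makes $r^{\bigo(1)}N$ operations on numbers of $r^{\bigo(1)}N$ bits.
Step~3 is one more elimination, followed by at most $r^2$ rounded square
roots, and Step~4 takes $r^{\bigo(1)}$ operations. The total is
$r^{\bigo(1)}N^2 + d^{\bigo(n)}$.
\end{proof}

\begin{remark}
The last two proofs work for any integer $N \geq \log_2(4r)$ such that $f$
has a Gram matrix with eigenvalues in $[2^{-N},2^N]$. The bounds announced
in~\cite{MS18} thus hold for the inputs admitting such an
$N \leq \tau d^{\bigo(n)}$. In place of our factor $2^{\bigo(r^2)}$, the
estimate quoted in~\cite{MS21} from~\cite{PK97} has $r^{\bigo(r')}$, where
$r'$ is the number of linear equations of the SDP. This is smaller when
$r' \log r \ll r^2$. Both factors are exponential in a polynomial in $r$.
\end{remark}

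\section{Exact SOS representations of large bit size}
\label{sec:lower}

We now show that the original bounds cannot be restored. The construction
combines three known ideas. Repeated squaring produces a very small number,
as in Khachiyan's SDP (see~\cite{PT21}) and in~\cite{OD17}. We square along
\emph{monomials} rather than variables, taken from a cover-free
family~\cite{KS64}, so that the chain can be exponentially long in $n$. As
in Grigoriev's lower bounds~\cite{Gri01}, the unwanted relations between
these monomials are invisible in low degree. Finally, a norm form of
Scheiderer~\cite{Sch16} turns closeness to the boundary into an obstruction
for all rational certificates.

\subsection{The polynomial}

Fix $\ell,\kappa \geq 2$ and set
\[
k := 2\ell \,, \qquad d := 4\ell \,, \qquad
n := 2\kappa\ell + k + 2 \,.
\]
Thus $n \geq 14$ and $d < n$. Assume that we are given $2m$ words
$\omega_1,\omega_1',\dots,\omega_m,\omega_m'$ in $\{1,\dots,\kappa\}^\ell$,
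with $m \geq n$, any two of which agree in fewer than $\ell/2$ positions.
Fix an integer $t \geq n^2$ and let $\rho := 2^{-t}$.

The $n$ variables are $x_{j,a}$ and $y_{j,a}$ ($j \leq \ell$,
$a \leq \kappa$), $w_1,\dots,w_k$ and $z_1,z_2$. For a word $\omega$, let
$x_\omega := \prod_j x_{j,\omega(j)}$, and likewise $y_\omega$. Let $S$
consist of the $4m$ monomials
\[
A_i := x_{\omega_i} y_{\omega_i} \,, \quad
A_i' := x_{\omega_i'} y_{\omega_i'} \,, \quad
B_i := x_{\omega_i} y_{\omega_i'} \,, \quad
C_i := x_{\omega_i'} y_{\omega_i} \qquad (1 \leq i \leq m) \,.
\]
Put $W := w_1 \cdots w_k$ and $S^+ := S \cup \{W\}$. All these monomials are
squarefree of degree $k$, and $A_iA_i' = B_iC_i$.

\begin{lemma}
\label{lem:cover}
Let $\mu\nu = \mu'\nu'$, where $\mu,\nu,\mu' \in S^+$ and $\nu'$ is a
monomial. Then the pairs $\{\mu,\nu\}$ and $\{\mu',\nu'\}$ are equal, or
they are $\{A_i,A_i'\}$ and $\{B_i,C_i\}$ in some order. In particular
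$\nu' \in S^+$.
\end{lemma}
\begin{proof}
Assume $\mu' \notin \{\mu,\nu\}$. Since $W$ shares no variable with $S$, we
have $\mu,\nu,\mu' \in S$. If $x_{\omega''}$ divides $x_\omega x_{\omega'}$,
for three of our words, then $\omega''$ agrees with $\omega$ or with
$\omega'$ in at least $\ell/2$ positions, so it equals one of them. The same
holds for $y$. Hence $\mu'$ takes its $x$-part from one of $\mu,\nu$ and its
$y$-part from the other, and $\mu,\nu$ differ in both parts. The three
monomials therefore have the same index $i$, and the claim follows.
\end{proof}

Set $C_0 := \rho^2 W$ and let $\mathcal H$ consist of the binomials
\begin{itemize}
\item $A_i - C_{i-1}$ and $A_i' - C_{i-1}$, for $1 \leq i \leq m$;
\item $\xi^k - \xi^2$, for each variable $\xi$ among $x,y$;
\item $(w_j^2-1)\,w^\alpha$, for $1 \leq j \leq k$ and $|\alpha| \leq k-2$.
\end{itemize}
With $P_d$ as in Theorem~\ref{th:schur}, define
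\begin{equation}
\label{eq:f}
g := C_m^2 + \sum_{h \in \mathcal H} h^2 \,, \qquad
F := \prod_{P_d(\theta) = 0} (z_1 + \theta z_2 + \theta^2) \,, \qquad
f := 16^t (g+F) \,.
\end{equation}

The polynomial $P_d = P_d' + T^d$ has no real root, because it is positive
at its critical points and $d$ is even. So $F = |\Pi|^2$ whenever $\Pi$ is a
product of one factor from each conjugate pair, and $F$ is a sum of two real
squares. As $P_d$ is monic and its coefficient of $T^{d-i}$ is an integer at
most $d^i$, its roots are algebraic integers with $|\theta| < 2d$.

It follows that $f \in \Z[X]$ is SOS of degree $d$. From
$|\mathcal H| \leq 2^n + n + k4^k$ we get $\|g\|_1 \leq 2^{3n}$, and
$\|F\|_1 \leq (7n^2)^n \leq 2^{n^2-n}$. Thus $\|g+F\|_1 < 2^t$. The
coefficient of $z_1^d$ in $f$ is $16^t$, so the maximal bit size $\tau$ of
the coefficients of $f$ satisfies $4t \leq \tau \leq 5t$.

\begin{lemma}
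\label{lem:interior}
The polynomial $f$ has a positive definite Gram matrix for $Q = \N^n_k$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:gram}, it suffices to check~\eqref{eq:dual}. Let
$\Lambda$ be positive with $\Lambda(f) = 0$. Let $J$ be the set of
polynomials $s$ of degree at most $k$ with $\Lambda(s^2) = 0$. It is the
kernel of the moment matrix, so it is a vector space, and $\Lambda(ss') = 0$
for $s \in J$ and $\deg s' \leq k$. It contains $C_m$, the set $\mathcal H$,
and the real and imaginary parts of every $\Pi$.

If $C_i \in J$ with $i \geq 1$, then
$\Lambda(C_{i-1}^2) = \Lambda(A_iA_i') = \Lambda(B_iC_i) = 0$. By descending
induction, $W \in J$. In
$W^2 - 1 = \sum_j (w_j^2-1)\,w_1^2 \cdots w_{j-1}^2$, each term is an
element of $\mathcal H$ times a monomial of degree at most $k$. Hence
$1 \in J$. If $\mu \in J$ is a monomial of degree at most $k-2$ and $\xi$ is
a variable, then $\Lambda((\xi\mu)^2) = \Lambda(\mu \cdot \xi^2\mu) = 0$. So
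$J$ contains all polynomials of degree less than $k$.

Using $\mathcal H$ again, $J$ contains the $k$-th powers of the variables
$x,y,w$. Its complexification contains the leading form
$\prod (z_1 + \theta z_2)$ of every $\Pi$. Both $z_1$ and $z_2$ are linear
combinations of $z_1 + \theta z_2$ and $z_1 + \bar\theta z_2$. Multiplying
over the $k$ conjugate pairs gives $z_1^k, z_2^k \in J$.

Suppose finally that some $X^\alpha$ of degree $k$ is not in $J$, and take
$\alpha$ lexicographically largest. Then $X^\alpha$ involves two variables
$X_i$, $X_j$ with $i < j$, and $X^\alpha X_i/X_j \in J$. Multiplying by
$X^\alpha X_j/X_i$ gives $\Lambda(X^{2\alpha}) = 0$, a contradiction. So $J$
contains every monomial of degree at most $k$, and $\Lambda = 0$.
\end{proof}

In particular $1$ and all $X_i^d$ occur in $f$. Its Newton polytope is thus
the full simplex, and $f \in \intS$ is interior to the whole SOS cone in
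degree $d$.

\subsection{Bit size of its representations}

We next build a positive linear form which almost vanishes at $g$. Let $V$
be the space of polynomials of degree at most $k$ in $x,y,w$. Put
$\eta_i := \rho^{1+2^i}$, so that $\eta_0 = \rho^2$ and
$\eta_{i-1}^2 = \rho\,\eta_i$.

\begin{lemma}
\label{lem:functional}
There is a linear form $\Lambda$ on the polynomials of degree at most $d$ in
$x,y,w$ such that $\Lambda(1) = 1$, $\Lambda(g) = \eta_m^2$ and
\[
\tfrac13 \Lambda(s^2) \leq \sum_j a_j \lambda_j(s)^2 \leq 3\Lambda(s^2)
\qquad \text{for all } s \in V \,.
\]
Here the $a_j$ are finitely many positive reals, and the $\lambda_j$ are
linear forms on $V$ whose values at monomials are integers of absolute value
at most $4^t$.
\end{lemma}
\begin{proof}
We take $\Lambda := \Lambda_0 + \Lambda_1$, where $\Lambda_0$ is an average
over points and $\Lambda_1$ is a small correction in degree $d$.

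Let $Z$ be the set of points with $x,y$-coordinates in $\{-1,0,1\}$ and
$w$-coordinates in $\{-1,1\}$ at which all monomials of $S$ vanish. Let
$\Lambda_0$ be the average over $Z$. For $s \in V$, put
$\hat s := s - s_W W$. Averaging over the signs $w$ gives
$\Lambda_0(Ws) = s_W$, hence
$\Lambda_0(s^2) = \Lambda_0(\hat s^2) + s_W^2$.

Take orthonormal vectors $e_0,\dots,e_m,e_1',\dots,e_m'$. Let $\phi$ be the
linear map on $V$ which vanishes at the monomials outside $S^+$ and
satisfies
\begin{gather*}
\phi(W) = e_0 \,, \qquad \phi(A_i) = \phi(A_i') = \eta_{i-1}e_{i-1} \,, \\
\phi(B_i) = \rho\,(e_i+e_i') \,, \qquad \phi(C_i) = \eta_i e_i \,.
\end{gather*}
Set $\Lambda_1(\mu\nu) := \langle\phi(\mu),\phi(\nu)\rangle$ for $\mu \in S$
and $\nu \in S^+$, and $\Lambda_1 := 0$ at all other monomials. This is well
defined by Lemma~\ref{lem:cover}, because $\eta_{i-1}^2 = \rho\,\eta_i$. The
values of $\Lambda_1$ at monomials lie in $[0,2\rho^2]$, and
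$\Lambda(1) = 1$.

Let $\mathcal T$ be the set of monomials of degree $k$ outside $S^+$ with
exponents at most $2$ in $x,y$ and at most $1$ in $w$. If $\mu,\nu \in V$
are monomials and $\Lambda_1(\mu\nu) \neq 0$, then by Lemma~\ref{lem:cover}
both lie in $S^+$ or both lie in $\mathcal T$. The pairs from $S^+$
contribute $\|\phi(s)\|^2 - s_W^2$ to $\Lambda_1(s^2)$. Hence
\begin{equation}
\label{eq:split}
\Lambda(s^2) = \Lambda_0(\hat s^2) + E(s) + \|\phi(s)\|^2 \,, \qquad
E(s) := \sum_{\mu,\nu \in \mathcal T} s_\mu s_\nu \Lambda_1(\mu\nu) \,.
\end{equation}

To bound $E$, fix $\mu \in \mathcal T$ and apply to $\hat s$ one operation
per variable, according to its exponent in $\mu$. For exponent $2$, use
$\psi \mapsto \frac12(\psi(1)+\psi(-1)) - \psi(0)$. For exponent $1$, use
$\psi \mapsto \frac12(\psi(1)-\psi(-1))$. For exponent $0$, evaluate at $0$
for a variable among $x,y$, and at $1$ for a variable $w_j$. This sends
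$\mu$ to $1$ and kills the monomials not divisible by $\mu$, so the result
is $s_\mu$. All points used are in $Z$, since each monomial of $S$ involves
a variable absent from $\mu$. Thus
$s_\mu^2 \leq 4^k \max_Z \hat s^2 \leq 4^k |Z|\,\Lambda_0(\hat s^2)$. As
$|\mathcal T|,|Z| \leq 3^n$ and $t \geq n^2$,
\begin{equation}
\label{eq:error}
|E(s)| \leq 2\rho^2\, 27^n\, 4^k\, \Lambda_0(\hat s^2)
 \leq \tfrac12 \Lambda_0(\hat s^2) \,.
\end{equation}

For $s \in \mathcal H \cup \{C_m\}$, the polynomial $\hat s$ vanishes on
$Z$, so $\Lambda(s^2) = \|\phi(s)\|^2$. Since $\phi$ vanishes on
$\mathcal H$, we get $\Lambda(g) = \eta_m^2$.

Finally, let $\gamma_0(s) := 4^t s_W + s_{A_1} + s_{A_1'}$ and
$\gamma_i(s) := s_{C_i} + s_{A_{i+1}} + s_{A_{i+1}'}$ for $1 \leq i \leq m$,
omitting the last two terms when $i = m$. Then
\[
\|\phi(s)\|^2 = \eta_0^2\gamma_0(s)^2 + \sum_{i=1}^m
\Bigl[ \bigl(\eta_i\gamma_i(s) + \rho s_{B_i}\bigr)^2
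 + (\rho s_{B_i})^2 \Bigr] \,.
\]
For real $a,b$, the numbers $(a+b)^2+b^2$ and $a^2+b^2$ are within a factor
$3$ of each other. By~\eqref{eq:split} and~\eqref{eq:error}, we can
therefore take for the $\lambda_j$ the forms $\gamma_i$,
$s \mapsto s_{B_i}$, and $s \mapsto \hat s(\zeta)$ for $\zeta \in Z$.
\end{proof}

\begin{theorem}
\label{th:lower}
Let $f \in \intS$ be given by~\eqref{eq:f}. If $f = \sum_i c_is_i^2$ with
real $c_i > 0$ and $s_i \in \Q[X]$, then some coefficient of some $s_i$ has
bit size at least $\tau 2^{m-3n}$.
\end{theorem}
\begin{proof}
Let $b$ bound these bit sizes. The $s_i$ have degree at most $k$, so they
have at most $r = \binom{n+k}{k} \leq 4^n$ terms. After clearing
denominators and changing the $c_i$, we may assume that $s_i \in \Z[X]$ and
$\|s_i\|_1 \leq r2^{rb}$. Apply Lemma~\ref{lem:functional} with
$z \in \R^2$ as a parameter. The polynomials
$\sigma_{ij}(z) := \lambda_j(s_i(\cdot,z))$ lie in $\Z[z]$, have degree at
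most $k$, and satisfy $\|\sigma_{ij}\|_1 \leq \Gamma := 4^t r 2^{rb}$.
Moreover,
\[
\tfrac13\bigl(\eta_m^2 + F(z)\bigr) \leq
\Phi(z) := 16^{-t} \sum_{i,j} c_i a_j \sigma_{ij}(z)^2
\leq 3\bigl(\eta_m^2 + F(z)\bigr) \,.
\]
Fix a root $\theta$ of $P_d$ and let
$z^\star := (\theta\bar\theta, -\theta-\bar\theta) \in \R^2$. Then
$F(z^\star) = 0$ and $F(0) = (d!)^2 \geq 1$. So $\Phi(0) > 0$ and
$\Phi(z^\star) \leq 9\eta_m^2\Phi(0)$. Hence some nonzero
$\sigma = \sigma_{ij}$ satisfies
\[
|\sigma(z^\star)| \leq 3\eta_m |\sigma(0)| \leq 2^{-t2^m}\,\Gamma \,.
\]

By Theorem~\ref{th:schur}, the Galois group of $P_d$ is $2$-transitive. So
$\Q(\theta,\bar\theta)$ has degree $d(d-1)$, and the products
$\theta^i\bar\theta^j$ with $0 \leq i,j \leq d-2$ are linearly independent
over $\Q$. The polynomial $\sigma(TT',-T-T')$ is nonzero, of degree at most
$k \leq d-2$ in each of $T,T'$. Thus $\sigma(z^\star)$ is a \emph{nonzero}
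algebraic integer. Its conjugates have modulus at most $\Gamma(2d)^d$, and
its norm is a nonzero integer. Therefore
\[
1 \leq 2^{-t2^m} \bigl(\Gamma(2d)^d\bigr)^{d^2} \,.
\]
Since $r(2d)^d \leq 2^{n^2} \leq 2^t$, taking logarithms gives
$t2^m \leq n^2(3t + 4^nb)$. From $m \geq n \geq 14$ we have
$3n^2 \leq 2^{m-1}$ and $10n^2 \leq 2^n$. Hence
$b \geq 5t\,2^{m-3n} \geq \tau 2^{m-3n}$.
\end{proof}

\begin{corollary}
\label{cor:false}
In each case below, and for arbitrarily large $\tau$, there is
$f \in \intS$ all of whose weighted rational SOS decompositions contain a
coefficient of bit size at least
\begin{itemize}
\item[(i)] $\tau 2^{2^{\ell-2}}$, for $n = 34\ell+2$, $d = 4\ell$ and
$\ell \geq 13$;
\item[(ii)] $\tau 2^{\kappa^2/2-3n}$, for $n = 6\kappa+8$, $d = 12$ and even
$\kappa \geq 14$.
\end{itemize}
No algorithm computes such decompositions for all $f \in \intS$ with bit
size $\tau d^{\bigo(n)}$, or in time $\tau^2 d^{\bigo(n)}$.
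\end{corollary}
\begin{proof}
(i) Take $\kappa = 16$. At most $2^\ell 16^{\ell/2} = 8^\ell$ words agree
with a given one in $\ell/2$ positions or more. A greedy choice thus yields
$2^\ell$ suitable words. With $m = 2^{\ell-1}$, one has
$m - 3n \geq 2^{\ell-2}$ for $\ell \geq 13$.

(ii) Take $\ell = 3$ and the $\kappa^2$ words whose letters sum to $0$
modulo $\kappa$. Two of them agree in at most one position, and
$m = \kappa^2/2 \geq n$.

For the last claim, take $t = n^2$, so that $\tau \leq 5n^2$. For any
constant $C$, both lower bounds eventually exceed $\tau^2 d^{Cn}$.
\end{proof}

\begin{remark}
For $d \leq n$ one has $r \leq 4^n$, and Theorem~\ref{th:main} gives bit
size $\tau 2^{2^{\bigo(n)}}$. Corollary~\ref{cor:false}~(i) matches this up
to the constant in the top exponent. Our examples need $n$ to grow. They do
not decide whether a bound polynomial in $\tau$ and $d$ holds for each fixed
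$n \geq 2$.
\end{remark}

\end{document}
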